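\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\HOAG}{\textsc{Hoag}}
\def\RR{{\mathbb R}}
\def\DD{{\mathcal D}}
\def\QQ{{\mathcal Q}}
\def\eps{\varepsilon}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp tolerance bounds for hyperparameter optimization\\ with approximate gradient on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients with respect to hyperparameters are computed only up to a tolerance. \citet{pedregosa} proved that the resulting projected gradient method, \HOAG, drives the gradient mapping to zero when the tolerances are summable. We prove a bound that needs no decay of the tolerances and contains this theorem. We also show that its dependence on the tolerance is optimal for every number of hyperparameters and every degree of smoothness. With two hyperparameters and the original assumptions, a tolerance $\eps$ leaves a worst-case asymptotic residual of exact order $1/\log(1/\eps)$. The same order holds with three hyperparameters if the objective has a Lipschitz Hessian, and it is attained by quadratic losses. In both cases any vanishing tolerance sequence suffices. With four or more hyperparameters, monotone tolerances must be square summable on a general convex domain, even for quadratic losses. On boxes and other polytopes, enough smoothness removes this obstruction, and we determine the optimal bounds there as well.
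\end{abstract}

\section{Introduction}

Regularization constants and kernel widths can be tuned by gradient descent on a validation loss. Each gradient requires a trained model and the solution of a linear system, and both come from iterative solvers. The accuracy demanded from these solvers governs the cost of the procedure, so it is important to know how much accuracy is needed.

The \HOAG\ algorithm of \citet{pedregosa} solves both subproblems to a tolerance $\eps_k$ at iteration $k$ and then takes a projected gradient step on a convex compact domain. Its main theorem, in the form corrected in 2022, says that the gradient mapping tends to zero if $\sum_k\eps_k<\infty$. It does not cover tolerances that decrease slowly, or that stop decreasing, as they do in any implementation.

The usual descent argument extends the theorem to square summable tolerances. For a constant tolerance $\eps$ it also shows that \emph{some} iterate has residual $\mathcal O(\eps)$. Later iterates may be much worse. The errors can carry the method uphill along a long path of almost stationary points, after which it falls down a steep slope, and this can be repeated forever. We determine the size of this effect. Our contributions are the following:
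\begin{itemize}
\item We bound the residuals of all iterates of the unmodified algorithm, with no decay condition on the tolerances (Theorem~\ref{thm:upper}). The main tools are a quantitative Sard theorem at the critical smoothness and a dimension reduction along the boundary of the domain.
\item We prove matching lower bounds in all regimes (Theorem~\ref{thm:lower} and Table~\ref{tab}). As a consequence, we obtain a necessary and sufficient condition for convergence with nonincreasing tolerances (Corollary~\ref{cor}).
\item We show that the bad problems are exceptional. After almost any linear perturbation of the outer loss, vanishing tolerances make the iterates themselves converge (Theorem~\ref{thm:generic}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Domain & Regime & Worst residual at tolerance $\eps$ & Exact condition\\
\midrule
convex & $s=1$ & $\eps$ & $\eps_k\to0$\\
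& $s=2,\ r=2$ & $1/\log(1/\eps)$ & $\eps_k\to0$\\
& $s=2,\ r>2$ & $\eps^{(r-2)/(2r-2)}$ & $\eps_k\to0$\\
& $s=3,\ r<3$ & $1$ & $\sum\eps_k^2<\infty$\\
& $s=3,\ r\ge3$ & $1/\log(1/\eps)$ & $\eps_k\to0$\\
& $s\ge4$, any $r$ & $1$ & $\sum\eps_k^2<\infty$\\
\midrule
polytope, $s\ge2$ & $r<s$ & $1$ & $\sum\eps_k^2<\infty$\\
& $r=s$ & $(\log(1/\eps))^{-s/2}$ & $\eps_k\to0$\\
& $r>s$ & $\eps^{(r-s)/(2r-2)}$ & $\eps_k\to0$\\
\bottomrule
\end{tabular}
\caption{Results for $s$ hyperparameters and an objective of smoothness $r$, where $r=2$ means a Lipschitz gradient and $r=3$ a Lipschitz Hessian. The third column is the exact order, as $\eps\to0$, of the worst-case limit superior of the norm of the gradient mapping. The last column is the condition under which a nonincreasing tolerance sequence guarantees that this norm tends to zero.}\label{tab}
\end{table}

{\bf Notation.} The symbols $\nabla_i$ and $\nabla^2_{i,j}$ stand for derivatives in the indicated arguments, and $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\DD$, we write $P_\DD$ for the projection and $N_\DD$ for the normal cone. Let $r=k+\alpha\ge2$, with $k$ an integer and $0<\alpha\le1$. Then $[u]_r$ is the largest $\alpha$-H\"older constant of the partial derivatives of $u$ of order $k$, and $\|u\|_r$ is $[u]_r$ plus the largest supremum norm of the partial derivatives of order $0,\dots,k$. Lebesgue measure is written $|S|$. For $S\subset\RR$, $|S|_t$ is the measure of the $t$-neighborhood of $S$. It is subadditive in $S$, and $|S|_{At}\le A|S|_t$ for $A\ge1$. Finally, $t_+=\max\{t,0\}$.

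\subsection{Problem setting}

Given an outer loss $g$, an inner loss $h$ and a domain $\DD\subset\RR^s$, we consider
\begin{equation}\tag{HO}
\min_{\lambda\in\DD} f(\lambda),\qquad f(\lambda)=g(X(\lambda),\lambda),\qquad X(\lambda)=\argmin_{x\in\RR^p}h(x,\lambda).
\end{equation}
As in the original analysis, the inner solution $X(\lambda)$ is taken to be unique and continuous in $\lambda$. If the inner Hessian is invertible, implicit differentiation gives
\begin{equation}\label{eq:grad}
\nabla f=\nabla_2g-(\nabla^2_{1,2}h)^T(\nabla_1^2h)^{-1}\nabla_1g ,
\end{equation}
with the right-hand side evaluated at $(X(\lambda),\lambda)$. Let $L$ be a Lipschitz constant of $\nabla f$ on $\DD$. The gradient mapping
\[
G(\lambda)=L\big(\lambda-P_\DD(\lambda-\tfrac1L\nabla f(\lambda))\big)
\]
vanishes exactly at the stationary points. We call $\|G(\lambda)\|$ the \emph{residual}.

\section{\HOAG\ with arbitrary tolerances}

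We study the algorithm of \citet{pedregosa} without any change.

\begin{alg}[\HOAG]
Start from $\lambda_1\in\DD$. For $k=1,2,\dots$, given a tolerance $\eps_k>0$:
\begin{enumerate}[(i)]
\item Choose $x_k$ with $\|x_k-X(\lambda_k)\|\le\eps_k$.
\item Choose $q_k$ with $\|\nabla_1^2h(x_k,\lambda_k)q_k-\nabla_1g(x_k,\lambda_k)\|\le\eps_k$.
\item Set $p_k=\nabla_2g(x_k,\lambda_k)-\nabla^2_{1,2}h(x_k,\lambda_k)^Tq_k$.
\item Set $\lambda_{k+1}=P_\DD(\lambda_k-p_k/L)$.
\end{enumerate}
\end{alg}

The solvers in the first two steps are not specified. A \emph{run} is any sequence compatible with the four steps, and a guarantee must hold for all runs.

\subsection{Related work}

{\bf Approximate hypergradients.} The error in $p_k$ was studied further by \citet{grazzi} and \citet{ehrhardt}. For strongly convex inner problems, \citet{ghadimi}, \citet{ji} and \citet{chen} bound the work needed to produce one approximately stationary point. \citet{salehi} avoid summability by changing the algorithm, so that tolerances and step sizes adapt to enforce descent. Our question concerns the whole trajectory under prescribed tolerances, where descent can fail.

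{\bf Gradient methods with errors.} Convergence under summability conditions is classical \citep{bertsekas}, and we claim no novelty for the sufficiency of $\sum\eps_k^2<\infty$. The link between vanishing errors and the size of the set of critical values comes from the theory of chain recurrence \citep{benaim}. Gradient flows of low smoothness can have chain recurrent points that are not stationary \citep{hurley}.

The closest quantitative result is due to \citet{tadic}. They consider unconstrained stochastic gradient descent with vanishing steps and asymptotic bias $\eps$, on an objective with $r>s$ derivatives. Using Yomdin's theorem, they bound the asymptotic gradient norm by $\mathcal O(\eps^{(r-s)/(2r-2)})$. We borrow their idea of controlling the oscillation of $f$ by the measure of its near-critical values. The upper bound in the last row of Table~\ref{tab} is the projected, constant-step counterpart of theirs, while our lower bound for that row uses the constraint. Their bound does not cover $r\le s$ or constraints, so it applies to none of the logarithmic rows. \citet{bolte} prove power bounds for nonsmooth objectives under semialgebraicity, which we assume for neither $f$ nor $\DD$.

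{\bf Sard theorems.} The critical values of a function on $\RR^s$ have measure zero when $r\ge s$ \citep{bates}. The estimate of \citet{yomdin} gives a rate for the measure of the near-critical values when $r>s$, but only a constant when $r=s$. Lemma~\ref{lem:sard} supplies the sharp rate in that case. Qualitative theorems for nonsmooth functions of two variables were proved by \citet{pavlica} and \citet{bourgain}. The change between $s=3$ and $s=4$ in Table~\ref{tab} has a precedent in the work of \citet{ferry} and \citet{fu} on critical values of distance functions, where an inequality similar to our \eqref{eq:flat} is used. Our lower bounds build on the recursive construction of \citet{whitney}.

\section{Analysis}

The first three assumptions below are those of \citet{pedregosa}. The fourth records any further smoothness.
\begin{itemize}
\item (A1) The gradient of $g$ and the Hessian of $h$ are Lipschitz continuous.
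\item (A2) The matrix $\nabla_1^2h(X(\lambda),\lambda)$ is invertible for each $\lambda\in\DD$.
\item (A3) The domain $\DD\subset\RR^s$ is nonempty, convex and compact.
\item (A4) For some $r\ge2$, the function $f$ and its gradient on $\DD$ are those of a function on $\RR^s$ with $\|f\|_r\le B$.
\end{itemize}
For $r=2$, (A4) is no restriction: it follows from (A1)--(A3) and Whitney's extension theorem.

By Theorem~1 of \citet{pedregosa}, whose short proof we recall in Appendix~\ref{app:upper}, there are $K>0$ and $\eps_0\in(0,1]$ such that
\begin{equation}\label{eq:err}
\|p_k-\nabla f(\lambda_k)\|\le K\eps_k\qquad\text{whenever }\eps_k\le\eps_0 .
\end{equation}
We assume $\eps_k\le\eps_0$ for all $k$. For a vanishing sequence this only discards finitely many iterations.

Our bounds are expressed through the following functions of $\eps\in(0,1]$, extended to $\eps=0$ by continuity:
\[
\omega_{r,n}(\eps)=\begin{cases}1,& r<n,\\ (1+\log(1/\eps))^{-n},& r=n,\\ \eps^{(r-n)/(r-1)},& r>n.\end{cases}
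\]
For $s\ge2$ we distinguish two classes of domains and put
\[
\Omega=\omega_{r,s}\quad\text{for polytopes},\qquad
\Omega=\max\{\omega_{r,s},\,\omega_{2,s-1}\}\quad\text{for general convex domains}.
\]
The second formula says that a convex boundary can behave like a problem of smoothness $2$ in dimension $s-1$, however smooth $f$ may be.

We first state the upper bound, and then show that it cannot be improved. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Stability]\label{thm:upper}
Assume (A1)--(A4) and let $\bar\eps_k=\sup_{j\ge k}\eps_j$. For $s\ge2$, put
\[
\delta_k=\min\Big\{\Omega(\bar\eps_k),\ \sum_{j\ge k}\eps_j^2\Big\}.
\]
Then every run of \HOAG\ satisfies
\begin{equation}\label{eq:main}
\sum_{k=1}^\infty\big(\|G(\lambda_k)\|^2-C\delta_k\big)_+\le4L\big(\max_\DD f-\min_\DD f\big).
\end{equation}
Moreover, both $\limsup_k\|G(\lambda_k)\|^2$ and $\limsup_kf(\lambda_k)-\liminf_kf(\lambda_k)$ are at most $C\lim_k\delta_k$. The constant $C$ depends only on $s,r,L,K,B$, a bound on $\diam\DD$ and, in the class of polytopes, the number of faces.

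For $s=1$, every run satisfies $\sum_k(|G(\lambda_k)|-K\bar\eps_k)_+\le L\diam\DD$.
\end{theorem}

Summable tolerances give $\delta_k\to0$, so Theorem~\ref{thm:upper} contains the convergence theorem of \citet{pedregosa}. Inequality \eqref{eq:main} also has a non-asymptotic meaning. Once $C\delta_k\le\eta^2/2$, at most $8L(\max f-\min f)/\eta^2$ of all the remaining iterates have residual larger than $\eta$.

\begin{theorem}[Sharpness]\label{thm:lower}
Fix $s\ge2$, $r\ge2$ and one of the two classes of domains. There are $c>0$ and a family of problems satisfying (A1)--(A4), with $L=\eps_0=1$, $K=2$ and uniformly bounded $B$ and $\diam\DD$, for which the following hold.
\begin{enumerate}[(i)]
\item For each $\eps\in(0,1]$, some problem in the family has a periodic run with $\eps_k\equiv\eps$ and
\[
\limsup_k\|G(\lambda_k)\|^2\ge c\,\Omega(\eps),\qquad \limsup_kf(\lambda_k)-\liminf_kf(\lambda_k)\ge c\,\Omega(\eps).
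\]
\item If $\Omega\equiv1$, a single problem has, for every nonincreasing sequence in $(0,1]$ with $\sum_k\eps_k^2=\infty$, a run with $\limsup_k\|G(\lambda_k)\|\ge c$.
\end{enumerate}
For polytopes, the domain is a fixed cube. For general convex domains with $s\ge4$, or with $s=3$ and $r\ge3$, the losses $g$ and $h$ are fixed quadratic polynomials.
\end{theorem}

The order $\eps$ for $s=1$ is sharp too. With $g=x^2/2$, $h=(x-\lambda)^2/2$ and $\DD=[-1,1]$, the choices $\lambda_k=x_k=\eps$ and $q_k=0$ form a run with residual $\eps$.

The first version of the theorem of \citet{pedregosa} also asserted that the iterates converge, and this claim was withdrawn in 2022. It does hold for almost every problem, in all dimensions and without summability.

\begin{theorem}[Generic convergence]\label{thm:generic}
Assume (A1)--(A3). For almost every $v\in\RR^s$, if $g$ is replaced by $g(x,\lambda)-v^T\lambda$, then every run with $\eps_k\to0$ converges to a stationary point.
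\end{theorem}

\section{Tolerance decrease sequences}

The two bounds together identify the schedules that are safe to use.

\begin{corollary}\label{cor}
Fix $s\ge1$, $r\ge2$ and a class of domains. A positive nonincreasing sequence $(\eps_k)$ guarantees $G(\lambda_k)\to0$, for all problems satisfying (A1)--(A4) and all runs, if and only if it satisfies the condition in the last column of Table~\ref{tab}.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. If $\inf_k\eps_k>0$, every run with a small enough constant tolerance is admissible, so convergence fails by Theorem~\ref{thm:lower}(i) or by the example for $s=1$. The rows that require square summability are those with $\Omega\equiv1$, where Theorem~\ref{thm:lower}(ii) applies.
\end{proof}

The logistic regression and kernel ridge regression problems of \citet{pedregosa} have an infinitely differentiable objective on a box. Any vanishing schedule is therefore enough for them, including $\eps_k=1/\log(k+2)$. If the tolerance stops decreasing at $\eps$, the asymptotic residual is $\mathcal O(\eps)$ with one hyperparameter, and $\mathcal O(\eps^\beta)$ for every $\beta<1/2$ with several. The shape of the domain is essential here. For $s\ge4$, neither conclusion survives if the box is replaced by a general convex set.

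\section{Discussion and future work}

Our lower bounds use {\bf worst-case errors} among those that the algorithm permits. A particular solver with warm starts produces structured errors and may do better. It would be useful to know which properties of a solver rule out the climbs used in Theorem~\ref{thm:lower}.

Table~\ref{tab} describes the worst case over a class of problems of fixed dimension. An individual problem may be more stable, and we have not tracked the {\bf dependence of the constants on $s$}. Finally, we treat only the constant step $1/L$. The {\bf adaptive step size} used in the experiments of \citet{pedregosa} is not covered.

\appendix

\section{Analysis}\label{app:upper}

The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on the quantities listed in Theorem~\ref{thm:upper}. We use three published results.
\begin{itemize}
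\item[(F1)] \citep{yomdin,comte} Let $P$ be a polynomial of degree at most $m$ on $\RR^n$, let $Q$ be a cube of side $\ell$, and let $t>0$. Then $P(\{y\in Q:\|\nabla P(y)\|\le t\})$ is covered by $C(n,m)$ intervals of length $t\ell$.
\item[(F2)] \citep{brudnyi} For such $P\ne0$, $Q$ and $t$, with $m\ge1$, the set $\{y\in Q:|P(y)|\le t\max_Q|P|\}$ has measure at most $4n\,t^{1/m}|Q|$.
\item[(F3)] (Whitney's extension theorem; \citealp{glaeser}) Let $E\subset\RR^n$ be finite and let $v:E\to\RR$ satisfy $|v(y)-v(y')|\le A\|y-y'\|^2$. Then there is $u:\RR^n\to\RR$ with $[u]_2\le C(n)A$ such that $u=v$ and $\nabla u=0$ on $E$.
\end{itemize}

\subsection*{One step of the algorithm}

We first recall why \eqref{eq:err} holds. Let $H=\nabla_1^2h$ and $b=\nabla_1g$ at $(X(\lambda_k),\lambda_k)$, let $\hat H,\hat b$ be the same quantities at $(x_k,\lambda_k)$, and put $z=H^{-1}b$. By compactness, $H^{-1}$ and $z$ are bounded uniformly in $\lambda_k$. By (A1), so is $\hat H^{-1}$ when $\eps_k$ is small. Hence
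\[
q_k-z=\hat H^{-1}\big[(\hat Hq_k-\hat b)+(\hat b-b)+(H-\hat H)z\big]=\mathcal O(\eps_k).
\]
Comparing step (iii) with \eqref{eq:grad} and using (A1) again gives \eqref{eq:err}.

Write $f_k=f(\lambda_k)$, $G_k=G(\lambda_k)$, $e_k=p_k-\nabla f(\lambda_k)$ and $\Delta_k=L(\lambda_k-\lambda_{k+1})$. Define
\[
\nu(\lambda)=\dist(-\nabla f(\lambda),N_\DD(\lambda)),\qquad Z_\eps=\{\lambda\in\DD:\nu(\lambda)\le\eps\}.
\]
The sets $Z_\eps$ are compact because $N_\DD$ has a closed graph. Since $P_\DD$ is nonexpansive and $\lambda=P_\DD(\lambda+\xi/L)$ for $\xi\in N_\DD(\lambda)$, we have $\|G(\lambda)\|\le\nu(\lambda)$ and $\|G_k-\Delta_k\|\le\|e_k\|$.

\begin{lemma}\label{lem:step}
Every iteration satisfies
\[
\|G_k\|^2\le4L(f_k-f_{k+1})+10\|e_k\|^2,\qquad \nu(\lambda_{k+1})\le2\|\Delta_k\|+\|e_k\|.
\]
If $f_{k+1}>f_k$, then $f_{k+1}-f_k\le\|e_k\|^2/(2L)$ and $\nu(\lambda_{k+1})\le5\|e_k\|$.
\end{lemma}
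\begin{proof}
The projection step means that $\Delta_k-p_k\in N_\DD(\lambda_{k+1})$. Thus $\nu(\lambda_{k+1})\le\|\nabla f(\lambda_{k+1})+\Delta_k-p_k\|\le2\|\Delta_k\|+\|e_k\|$. It also gives $p_k^T\Delta_k\ge\|\Delta_k\|^2$. With the quadratic upper bound for $f$, this yields
\[
2L(f_k-f_{k+1})\ge\|\Delta_k\|^2-2\|e_k\|\|\Delta_k\|=(\|\Delta_k\|-\|e_k\|)^2-\|e_k\|^2 .
\]
The first claim follows because $\|G_k\|^2\le(\|\Delta_k\|+\|e_k\|)^2\le2(\|\Delta_k\|-\|e_k\|)^2+8\|e_k\|^2$. If $f_{k+1}>f_k$, the display bounds the increase and forces $\|\Delta_k\|\le2\|e_k\|$.
\end{proof}

So $f$ can increase only by small steps that end at almost stationary points. We now bound the set of values that $f$ takes at such points, starting with the case without constraints.

\subsection*{Near-critical values}

\begin{lemma}[Sard estimate, including the critical smoothness]\label{lem:sard}
Let $n\ge1$, $r\ge\max\{n,2\}$ and $u:\RR^n\to\RR$ with $[u]_r\le1$. For $\eps\in(0,1]$ let $Y=\{y\in[0,1]^n:\|\nabla u(y)\|\le\eps\}$. Then $|u(Y)|_{\eps^2}\le C(n,r)\,\omega_{r,n}(\eps)$.
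\end{lemma}
\begin{proof}
Part (i) is Yomdin's argument and settles $r>n$. For $r=n$, part (ii) treats the points where all derivatives of order $1,\dots,n-1$ are small, and part (iii) treats the others.

\medskip\noindent\underline{Part (i)}. Let $q$ be a cube of side $\tau\le1$, with $\eps\le\tau^{r-1}$. On $q$, a Taylor polynomial approximates $u$ within $C\tau^r$, and its gradient approximates $\nabla u$ within $C\tau^{r-1}$. Since $\eps^2\le\tau^r$, (F1) gives
\begin{equation}\label{eq:cube}
|u(Y\cap q)|_{\eps^2}\le C\tau^r .
\end{equation}
Summing over $C\tau^{-n}$ cubes with $\tau=\eps^{1/(r-1)}$ proves the lemma for $r>n$.

\medskip\noindent\underline{Part (ii)}. From now on $r=n\ge2$. With $\alpha$ a multi-index, define
\[
\sigma(y)=\max_{1\le|\alpha|\le n-1}|\partial^\alpha u(y)|^{1/(n-|\alpha|)},\qquad\text{so that}\qquad\|\nabla u\|\le\sqrt n\,\sigma^{n-1}.
\]
The continuous function $\sigma$ is $\sqrt n$-Lipschitz. Indeed, the terms with $|\alpha|=n-1$ are $1$-Lipschitz. If another term attains a positive maximum at a point, its gradient there has norm at most $\frac12\sigma^{1-(n-|\alpha|)}\sqrt n\,\sigma^{n-|\alpha|-1}=\sqrt n/2$. So the Lipschitz bound holds locally on $\{\sigma>0\}$, and hence globally.

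For integers $N\ge0$ put
\[
\theta(N)=\sup_{[u]_n\le1}\big|u(\{y\in[0,1]^n:\sigma(y)\le2^{-N}\})\big|_{2^{-nN}} .
\]
This is finite and nonincreasing in $N$. We claim that
\begin{equation}\label{eq:theta}
\theta(N)\le CN^{-n}\qquad(N\ge1).
\end{equation}
Let $b\le1/2$ be a power of two, to be chosen depending only on $n$, and let $N\ge1/b$ be a power of two. Fix $u$ and let $E=\{y\in[0,1]^n:\sigma(y)\le2^{-2N}\}$.

We first choose a scale. Let $w_j=2^j\sigma$ where $2^j\sigma\le n+2$, and $w_j=0$ elsewhere. Then $\sum_jw_j\le2(n+2)$ pointwise. Hence for some integer $j\in(N/2,N]$, the function $w=w_j$ satisfies
\begin{equation}\label{eq:pigeon}
\int_{[0,1]^n}w\le\frac{4(n+2)}N .
\end{equation}
Put $\eta=2^{-j}$ and $\ell=bN\eta$, so that $\eta\le\ell\le1$. Divide $[0,1]^n$ into large cubes of side $\ell$, and these into small cubes of side $\eta$. Call a small cube \emph{marked} if it meets $E$. On a marked cube $q$ we have $\sigma\le(n+1)\eta$, so $u$ oscillates by at most $C\eta^n$. The rescaling $y\mapsto\eta^{-n}u(y_0+\eta y)$ preserves $[u]_n$ and divides $\sigma$ by $\eta$. Therefore
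\begin{equation}\label{eq:rescale}
|u(E\cap q)|_{2^{-2nN}}\le\eta^n\theta(2N-j)\le|q|\,\theta(N).
\end{equation}

Next, if $y$ lies in a marked cube, then for any $y'$
\begin{equation}\label{eq:segment}
\min\Big\{1,\frac{|u(y)-u(y')|}{\eta^n}\Big\}\le\frac C\eta\int_{[y,y']}w ,
\end{equation}
where the integral is with respect to length. If $\sigma\le(n+2)\eta$ on the whole segment, this follows from $\|\nabla u\|\le C\eta^{n-1}w$. Otherwise $\sigma$ passes from $(n+1)\eta$ to $(n+2)\eta$ along the segment. This takes a length of at least $\eta/\sqrt n$, on which $w\ge1$.

For a large cube $Q$ we have
\[
\int_Q\int_Q\Big(\int_{[y,y']}w\Big)dy\,dy'\le\sqrt n\,\ell\int_0^1\!\!\int_Q\int_Qw((1-t)y+ty')\,dy\,dy'\,dt\le2^n\sqrt n\,\ell\,|Q|\int_Qw .
\]
The last step changes variables in $y$ for $t\le1/2$ and in $y'$ for $t\ge1/2$. So there is $y_Q\in Q$ with $\int_Q\big(\int_{[y,y_Q]}w\big)dy\le C\ell\int_Qw$.

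Call a marked cube $q\subset Q$ \emph{far} if $|u-u(y_Q)|\ge\eta^n$ throughout $q$. By \eqref{eq:segment} and \eqref{eq:pigeon}, the far cubes in $[0,1]^n$ have total volume at most
\[
\frac{C\ell}\eta\int_{[0,1]^n}w\le C_1b ,
\]
where $C_1$ depends only on $n$. By \eqref{eq:rescale}, they contribute at most $C_1b\,\theta(N)$ to $|u(E)|_{2^{-2nN}}$. On all the other marked cubes of $Q$, the values of $u$ lie in a single interval of length $C\eta^n$ around $u(y_Q)$. Summed over the $\ell^{-n}$ large cubes, these contribute at most $C(\eta/\ell)^n$. We have shown that
\[
\theta(2N)\le C_1b\,\theta(N)+C(bN)^{-n}.
\]
Choose $b$ with $C_1b\le2^{-n-1}$. Then $(2N)^n\theta(2N)\le\frac12N^n\theta(N)+C$, so $N^n\theta(N)$ is bounded along powers of two. Monotonicity gives \eqref{eq:theta}.

\medskip\noindent\underline{Part (iii)}. By \eqref{eq:cube} with $\tau=1$, we may assume that $\eps$ is small. Let $N\ge1$ be the largest integer with $2^{-3N(n-1)}\ge\eps$, and now put $\rho=2^{-N}$, $\ell=\rho^2$ and $\tau=\rho^3$. Divide $[0,1]^n$ into cubes of side $\ell$. Those on which $\sigma\le\rho$ everywhere contribute, all together, at most $\theta(N)$ to $|u(Y)|_{\eps^2}$.

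Any other cube $Q$ contains a point $y_0$ with $|\partial^\alpha u(y_0)|>\rho^{n-|\alpha|}$ for some $1\le|\alpha|\le n-1$. Choose $i$ with $\alpha_i\ge1$. Let $P$ be the Taylor polynomial of $\partial_iu$ at $y_0$ of degree $n-2$, and let $M=\max_Q|P|$. By the equivalence of norms on polynomials of bounded degree, $\|\nabla P\|\le CM/\ell$ on $Q$ and
\[
M\ge c\rho^{n-|\alpha|}\ell^{|\alpha|-1}\ge c\rho\,\ell^{n-2}=c\,\ell^{n-1}/\rho .
\]
On $Y\cap Q$ we have $|P|\le\eps+C\ell^{n-1}\le C\rho M$. Divide $Q$ into cubes of side $\tau=\rho\ell$. On each one that meets $Y$, the gradient bound gives $|P|\le C\rho M$ throughout. By (F2) with $m=n$, these cubes have total volume at most $C\rho^{1/n}|Q|$. By \eqref{eq:cube}, each contributes at most $C$ times its volume. Altogether,
\[
|u(Y)|_{\eps^2}\le\theta(N)+C2^{-N/n}\le CN^{-n}\le C\omega_{n,n}(\eps).\qedhere
\]
\end{proof}

After dividing by a constant and covering by unit cubes, the lemma applies to any $u$ with $[u]_r\le C$, on any set of diameter at most $C$. It also has a version for functions defined on an arbitrary planar set.

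\begin{lemma}\label{lem:flat}
Let $E\subset\RR^2$ lie in a ball of radius $\rho\ge\eps>0$, and let $v:E\to\RR$ satisfy $|v(y)-v(y')|\le A(\|y-y'\|+\eps)^2$. Then $|v(E)|_{\eps^2}\le C(A)\,\rho^2\omega_{2,2}(\eps/\rho)$.
\end{lemma}
\begin{proof}
Let $E'$ be a maximal $\eps$-separated subset of $E$. Every value in $v(E)$ is within $4A\eps^2$ of $v(E')$, so $|v(E)|_{\eps^2}\le(1+4A)|v(E')|_{\eps^2}$. On $E'$ we have $|v(y)-v(y')|\le4A\|y-y'\|^2$. By (F3), there is $u$ with $[u]_2\le CA$ such that $u=v$ and $\nabla u=0$ on $E'$. Choose $y_0$ with $E\subset y_0+[0,2\rho]^2$. Apply Lemma~\ref{lem:sard} to $y\mapsto\rho^{-2}u(y_0+2\rho y)$, with $\eps/\rho$ in place of $\eps$.
\end{proof}

\begin{lemma}[Near-stationary values on a convex domain]\label{lem:domain}
Under (A1)--(A4) with $s\ge2$, we have $|f(Z_\eps)|_{\eps^2}\le C\,\Omega(\eps)$ for all $\eps\in(0,1]$.
\end{lemma}
\begin{proof}
Since $f$ is bounded, we may assume that $\Omega\not\equiv1$ and that $\eps$ is small.

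\medskip\noindent\underline{Part (i): polytopes, $r\ge s$}. If $\lambda\in Z_\eps$ is in the relative interior of a face of dimension $n\ge1$, then $N_\DD(\lambda)$ is orthogonal to that face. So the restriction of $f$ to the affine hull of the face has a gradient of norm at most $\eps$ at $\lambda$. By Lemma~\ref{lem:sard}, the face contributes at most $C\omega_{r,n}(\eps)\le C\omega_{r,s}(\eps)$. Each vertex contributes at most $2\eps^2$.

\medskip\noindent\underline{Part (ii): two facts about convex domains}. For $\lambda\in Z_\eps$ and $\mu\in\DD$, the definition of the normal cone gives
\begin{equation}\label{eq:vi}
\nabla f(\lambda)^T(\mu-\lambda)\ge-\eps\|\mu-\lambda\| .
\end{equation}
Hence $f(\mu)\ge f(\lambda)-\eps\|\mu-\lambda\|-\frac L2\|\mu-\lambda\|^2$. By symmetry,
\begin{equation}\label{eq:flat}
|f(\lambda)-f(\mu)|\le C(\|\lambda-\mu\|+\eps)^2\qquad(\lambda,\mu\in Z_\eps).
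\end{equation}
The second fact is that disjoint balls with centers $\mu_i\in\partial\DD$ and radii $\rho_i\le C$ satisfy
\begin{equation}\label{eq:pack}
\sum_i\rho_i^{s-1}\le C .
\end{equation}
To see this, enclose $\DD$ in a sphere of radius $1+\diam\DD$. Follow an outer normal ray from $\mu_i$ to a point $y_i$ of the sphere. Then $P_\DD(y_i)=\mu_i$, so $\|y_i-y_j\|\ge\|\mu_i-\mu_j\|$. The balls of radius $\rho_i$ around the $y_i$ are thus disjoint, and each contains a part of the sphere of area at least $c\rho_i^{s-1}$.

\medskip\noindent\underline{Part (iii): $s=2$}. For $r=2$, apply Lemma~\ref{lem:flat} to $E=Z_\eps$, using \eqref{eq:flat}. For $r>2$, Lemma~\ref{lem:sard} handles the points of $Z_\eps$ interior to $\DD$. By \eqref{eq:pack}, the boundary is covered by $C/\eps$ balls of radius $\eps$. By \eqref{eq:flat}, each contributes at most $C\eps^2$. Their total is $C\eps=C\omega_{2,1}(\eps)$.

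\medskip\noindent\underline{Part (iv): $s=3$, $r\ge3$}. Here $[f]_3\le C$. By Lemma~\ref{lem:sard}, the points with $\|\nabla f\|\le\sqrt\eps$ contribute at most $C\omega_{3,3}(\sqrt\eps)\le C\omega_{2,2}(\eps)$.

Let $\mu_0\in Z_\eps$ have $\|\nabla f(\mu_0)\|>\sqrt\eps$. Then $\mu_0\in\partial\DD$. Let $V$ be the ball around $\mu_0$ of radius $\rho=\|\nabla f(\mu_0)\|/(4L)$. For $\lambda,\mu\in Z_\eps\cap V$, applying \eqref{eq:vi} in both directions gives
\[
|\nabla f(\mu_0)^T(\mu-\lambda)|\le(\eps+L\rho)\|\mu-\lambda\|\le\tfrac12\|\nabla f(\mu_0)\|\,\|\mu-\lambda\| .
\]
So the orthogonal projection $\pi$ onto the plane $\nabla f(\mu_0)^\perp$ satisfies $\|\pi\lambda-\pi\mu\|\ge\frac12\|\lambda-\mu\|$ on $Z_\eps\cap V$. By \eqref{eq:flat}, Lemma~\ref{lem:flat} applies to $f\circ\pi^{-1}$ on $\pi(Z_\eps\cap V)$. Since $\eps/\rho\le4L\sqrt\eps$, it gives
\[
|f(Z_\eps\cap V)|_{\eps^2}\le C\rho^2\omega_{2,2}(\eps).
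\]
By Vitali's covering lemma, all such points $\mu_0$ are covered by a family of these balls that become disjoint when their radii are divided by five. The squared radii have a bounded sum by \eqref{eq:pack}, which completes the proof.
\end{proof}

\subsection*{Stability and convergence}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s\ge2$, and read $(a,b]$ as empty when $b\le a$. The set of levels crossed upward from time $k$ on is
\[
U_k=\bigcup_{j\ge k}(f_j,f_{j+1}] .
\]
Lemma~\ref{lem:step} and \eqref{eq:err} give two bounds on its measure:
\begin{equation}\label{eq:U}
|U_k|\le\frac{K^2}{2L}\sum_{j\ge k}\eps_j^2,\qquad |U_k|\le|f(Z_{A\bar\eps_k})|_{(A\bar\eps_k)^2},
\end{equation}
where $A=\max\{1,5K,K/\sqrt{2L}\}$. If $A\bar\eps_k\le1$, Lemma~\ref{lem:domain} bounds the last quantity by $C\Omega(A\bar\eps_k)\le C\Omega(\bar\eps_k)$. Otherwise $\Omega(\bar\eps_k)\ge c$, and the same bound holds because $f$ is bounded. Thus $|U_k|\le C\delta_k$.

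The sets $I_k=(f_{k+1},f_k]\setminus U_k$ are pairwise disjoint. Indeed, suppose that $t\in I_k\cap I_j$ with $k<j$. Then $f_{k+1}<t\le f_j$, so $f_i<t\le f_{i+1}$ for some $k<i<j$. This puts $t$ in $U_k$, a contradiction. Therefore $\sum_k|I_k|\le\max_\DD f-\min_\DD f$.

Since $f_k-f_{k+1}\le|I_k|+|U_k|$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:GI}
\|G_k\|^2\le4L|I_k|+4L|U_k|+10K^2\eps_k^2 .
\end{equation}
The last two terms are at most $C\delta_k$. This proves \eqref{eq:main}, and hence the bound on $\limsup_k\|G_k\|^2$. The bound on the oscillation follows because every $U_k$ contains the open interval $(\liminf_jf_j,\limsup_jf_j)$.

Now let $s=1$. The map $T(\lambda)=P_\DD(\lambda-f'(\lambda)/L)$ is nondecreasing, and $|\lambda_{j+1}-T(\lambda_j)|\le K\bar\eps_k/L$ for $j\ge k$. Suppose that $G_k>K\bar\eps_k$. If $j\ge k$ and $\lambda_j\le\lambda_k$, then
\[
\lambda_{j+1}\le T(\lambda_k)+K\bar\eps_k/L=\lambda_k-(G_k-K\bar\eps_k)/L<\lambda_k .
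\]
By induction, this holds for all $j\ge k$. The case $G_k<-K\bar\eps_k$ is symmetric. So the diameter of $\{\lambda_j:j\ge k\}$ exceeds that of $\{\lambda_j:j>k\}$ by at least $(|G_k|-K\bar\eps_k)_+/L$. Summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We use a Lipschitz parametrization of the optimality condition, a standard device in genericity arguments \citep[see][]{drusvyatskiy}. The map $\Phi(z)=\nabla f(P_\DD z)+z-P_\DD z$ is Lipschitz on $\RR^s$, and $\Phi(z)-z$ is bounded. The stationary points of $f(\lambda)-v^T\lambda$ on $\DD$ form the set $P_\DD(\Phi^{-1}(v))$. By the area formula, the cardinality of $\Phi^{-1}(v)$ is locally integrable in $v$, so it is finite for almost every $v$.

Fix such a $v$ and consider the perturbed problem. The compact sets $Z_\eps$ decrease to the finite set $Z_0$, so $|f(Z_\eps)|_{\eps^2}\to0$ as $\eps\to0$. The bounds \eqref{eq:U} and \eqref{eq:GI} and the summability of $|I_k|$ hold in every dimension. They give $G_k\to0$, and hence $\lambda_{k+1}-\lambda_k\to0$. The set of limit points of the run is therefore connected and contained in $Z_0$, so it is a single point.
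\end{proof}

\section{Worst-case problems}\label{app:lower}

We first build a function that rises along a path on which its gradient is small. We then join the top of this path to its bottom by a steep slope. In this section $n\ge2$, and constants depend only on the dimension and the smoothness.

\subsection*{Staircases}

Fix a smooth function $\kappa$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and is strictly increasing in between. For $y\in\RR^n$ put $\chi(y)=2\kappa(y_1)-\kappa(y_1)^2$. Let $o=(\frac12,\dots,\frac12)\in\RR^{n-1}$ and $J=3^n$. A \emph{staircase} is a function $u$ such that $u-\chi$ has compact support in $(0,1)^n$. A \emph{crossing} is a polygonal path in $[0,1]^n$ from $(0,o)$ to $(1,o)$.

{\bf One subdivision.} Let $0<\gamma\le1/100$. Divide $[0,1]^n$ into $J$ equal cubes and shrink each about its center to side $1/3-8\gamma$. The cubes form $R=3^{n-1}$ rows parallel to the first axis. List the transverse positions $o_1,\dots,o_R\in\{\frac16,\frac12,\frac56\}^{n-1}$ of the rows in back-and-forth order, so that consecutive ones are neighbors in the grid. Since $R$ is odd, we can form the crossing with vertices
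\begin{gather*}
(0,o),\ (\gamma,o),\ (\gamma,o_1),\ (1-2\gamma,o_1),\ (1-2\gamma,o_2),\ (2\gamma,o_2),\ (2\gamma,o_3),\ \dots,\\
(2\gamma,o_R),\ (1-\gamma,o_R),\ (1-\gamma,o),\ (1,o).
\end{gather*}
It passes along the axis of each small cube once. Number the cubes $Q_1,\dots,Q_J$ in this order. Let $S_i$ be a similarity of $[0,1]^n$ onto $Q_i$ that sends $(0,o)$ and $(1,o)$ to the entry and exit points of $Q_i$. Outside the interiors of the cubes, the crossing consists of closed arcs $\Gamma_0,\dots,\Gamma_J$, which we call \emph{connectors}.

Assign smooth functions to these sets as follows:
\[
\chi\ \text{ to }\RR^n\setminus(0,1)^n,\qquad (i-1+\chi\circ S_i^{-1})/J\ \text{ to }Q_i,\qquad i/J\ \text{ to }\Gamma_i .
\]
Two of the sets are at distance at least $\gamma$, unless one is a connector and the other contains one of its endpoints. In that case the two functions agree on the $\gamma/3$-neighborhood of the connector, because $\chi=0$ for $y_1\le1/3$ and $\chi=1$ for $y_1\ge2/3$.

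For each set, take a smooth cutoff $0\le\zeta\le1$ that equals $1$ within distance $\gamma/6$ of the set, vanishes beyond distance $\gamma/3$, and has derivatives of order $k$ bounded by $C_k\gamma^{-k}$. Start from $T=\chi$. For each set in turn, with assigned function $v$, replace $T$ by $\zeta v+(1-\zeta)T$. The result $T_\gamma$ takes values in $[0,1]$, agrees near each set with the assigned function, and has derivatives of order $k$ bounded by $C_k\gamma^{-k}$.

{\bf Iteration.} Fix a depth $m$ and parameters $\gamma_0,\dots,\gamma_{m-1}$. The unit cube is the \emph{cell} of level $0$. If $S([0,1]^n)$ is a cell of level $j<m$, subdivide it with parameter $\gamma_j$. This gives the cells $S\circ S_i([0,1]^n)$ of level $j+1$ and the connectors $S(\Gamma_i)$ of level $j$. Cells of level $j$ have side $\ell_j=\prod_{i<j}(1/3-8\gamma_i)$. Define the staircase
\begin{equation}\label{eq:stair}
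u=\chi+\sum_{j<m}J^{-j}\sum_{S\text{ of level }j}(T_{\gamma_j}-\chi)\circ S^{-1}.
\end{equation}
The summands of a given level have disjoint supports. So the level-$j$ term has derivatives of every order $k$ bounded by $C_kJ^{-j}(\gamma_j\ell_j)^{-k}$, and interpolation gives
\begin{equation}\label{eq:norm}
\|u\|_r\le C+C\sum_{j<m}J^{-j}(\gamma_j\ell_j)^{-r}.
\end{equation}

There is also a local description of $u$. By induction, near a cell of level $j$, the sum of $\chi$ and the terms of level less than $j$ equals a constant plus $J^{-j}\chi\circ S^{-1}$. Hence, if the deepest cell containing a point has level $j$, then near that point
\begin{equation}\label{eq:local}
u=\text{const}+J^{-j}T_{\gamma_j}\circ S^{-1}\quad(j<m),\qquad u=\text{const}+J^{-m}\chi\circ S^{-1}\quad(j=m).
\end{equation}
Let $\Gamma^m$ be the crossing formed by the connectors of levels less than $m$ and the axes of the cells of level $m$. By \eqref{eq:local}, $\nabla u=0$ on the connectors and $u$ rises by $J^{-m}$ across each cell of level $m$. Moreover,
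\begin{equation}\label{eq:slope}
\|\nabla u\|\le CJ^{-m}/\ell_m\qquad\text{on }\Gamma^m .
\end{equation}

\begin{lemma}\label{lem:stair}
Let $r\ge2$, $\eps\in(0,1]$ and $\omega=\omega_{r,n}(\eps)$. There are a staircase $u$ with $\omega\|u\|_r\le C$ and a crossing on which $\omega\|\nabla u\|\le\eps$. If $r<n$, the staircase does not depend on $\eps$.
\end{lemma}
\begin{proof}
First let $r\ge n$. Take $\gamma_j=1/(100m)$ if $r=n$, and $\gamma_j=1/(100(m-j)^2)$ if $r>n$. In both cases $\sum_j\gamma_j\le1/48$, so $\ell_j\ge3^{-j}/2$. By \eqref{eq:slope}, $\|\nabla u\|\le C_23^{-(n-1)m}$ on $\Gamma^m$, with $C_2$ independent of $m$. Choose the least $m\ge1$ with $C_2\omega3^{-(n-1)m}\le\eps$.

If $r=n$, then $m\le C(1+\log(1/\eps))$. The local description \eqref{eq:local} bounds all derivatives of order at most $n$ by $Cm^n$, so $\|u\|_n\le Cm^n\le C/\omega$. If $r>n$, then $3^m\le C\eps^{-1/(r-1)}$, and \eqref{eq:norm} gives
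\[
\|u\|_r\le C+C\sum_{j<m}3^{j(r-n)}(m-j)^{2r}\le C3^{m(r-n)}\le C/\omega .
\]

Now let $r<n$. Take all $\gamma_j$ equal to one $\gamma$, so small that $\ell=1/3-8\gamma$ satisfies $J\ell^r>1$. By \eqref{eq:norm}, the series \eqref{eq:stair} with infinite depth converges in $\|\cdot\|_r$ to a staircase $u$. Its gradient vanishes on all connectors. On each cell of level $m$ it equals a constant plus $J^{-m}u\circ S^{-1}$. So $u$ rises by $J^{-m}$ across that cell, and $\|\nabla u\|\le C(J\ell)^{-m}$ on $\Gamma^m$. Since $J\ell>1$, it suffices to take $m$ large.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\noindent\underline{Part (i): steering the algorithm}. Let $f$ have a $1$-Lipschitz gradient on $\RR^s$, and take
\[
h(x,\lambda)=\tfrac12\|x-\lambda\|^2,\qquad g(x,\lambda)=f(x).
\]
Then $X(\lambda)=\lambda$ and $p_k=q_k$. Assumptions (A1) and (A2) hold, and we may take $L=\eps_0=1$ and $K=2$. Every error $\|e_k\|\le\eps_k$ is realized by $x_k=\lambda_k$ and $q_k=\nabla f(\lambda_k)+e_k$. In particular, for $\mu\in\DD$,
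\begin{equation}\label{eq:steer}
\text{if }\nu(\mu)\le\eps_k/2\text{ and }\|\mu-\lambda_k\|\le\eps_k/4,\text{ then }\lambda_{k+1}=\mu\text{ is admissible.}
\end{equation}
Indeed, take $\xi\in N_\DD(\mu)$ with $\|\nabla f(\mu)+\xi\|\le\eps_k/2$ and put $e_k=\lambda_k-\mu-\nabla f(\lambda_k)-\xi$. Then $\|e_k\|\le\eps_k$ and $\lambda_{k+1}=P_\DD(\mu+\xi)=\mu$.

\medskip\noindent\underline{Part (ii): a closed loop}. Let $u$ and $\omega$ be as in Lemma~\ref{lem:stair}, and put $d=\sqrt\omega/3$. Near the cube $\QQ=[0,5]\times[-1,4]^{n-1}$ define
\[
\psi(y)=d\,\kappa(y_1)+\kappa(y_2-2)\,y_1,\qquad F=2d\psi-\psi^2+d^2(u-\chi).
\]
Extend $F$ to $\RR^n$ with a fixed cutoff, so that $\|F\|_r\le C$. On $\QQ$ we have $F=d^2u$ where $y_2\le7/3$, and $\nabla F=2(d-\psi)\nabla\psi$ outside $(0,1)^n$.

Write $y(t)=(t,3,\frac12,\dots,\frac12)$. The \emph{ascent} is the following path from $y(0)$ to $y(d)$.
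\begin{enumerate}
\item Go straight to $(0,o)$ in the face $y_1=0$. There $\nabla F=(2d\kappa(y_2-2),0,\dots,0)$, so $-\nabla F\in N_\QQ$.
\item Follow the crossing of Lemma~\ref{lem:stair} to $(1,o)$. There $\|\nabla F\|\le\eps$.
\item Move $(y_1,y_2)$ straight to $(1,7/3)$, then straight to $(2/3,7/3)$, and then along the curve $\psi=d$ until $y_2=3$. Throughout this stage $\psi=d$, so $\nabla F=0$.
\end{enumerate}
The last curve is well defined. For $y_2>7/3$, the equation $\psi=d$ has a unique solution $y_1\in(0,2/3)$, which is continuous and nonincreasing in $y_2$. It tends to $2/3$ as $y_2\downarrow7/3$, and it equals $d$ at $y_2=3$ because $d\le1/3$. In particular, the ascent has finite length.

The \emph{slope} is the segment $\{y(t):0\le t\le d\}$, on which $F(y(t))=2dt-t^2$. For all $t\in[0,5]$, the gradient $\nabla F(y(t))$ is parallel to the first axis.

\medskip\noindent\underline{Part (iii): two problems}. Fix a constant $a\in(0,1/8]$ such that $|aF|\le1/4$ and $a\nabla F$ is $1$-Lipschitz.

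\emph{The flat problem.} Take $n=s$, $\DD=\QQ$ and $f=aF$. Here $\omega=\omega_{r,s}(\eps)$.

\emph{The curved problem}, for $s\ge3$. Take $n=s-1$ and build $F$ with smoothness $2$, so that $\omega=\omega_{2,s-1}(\eps)$. The function $\varphi(y)=\frac12\|y-y(0)\|^2+aF(y)$ is convex. With a fixed constant $\bar z>\max_\QQ\varphi$, put
\[
\DD=\{(y,z):y\in\QQ,\ \varphi(y)\le z\le\bar z\},\qquad f(y,z)=z-\tfrac12\|y-y(0)\|^2 .
\]
This $f$ is a fixed quadratic, so (A4) holds for every $r$ after a cutoff away from $\DD$. We identify $y\in\QQ$ with the point $(y,\varphi(y))$ of the graph, where $f=aF(y)$. This changes lengths by a bounded factor. The normal cone at such a point contains $(\nabla\varphi(y),-1)+N_\QQ(y)\times\{0\}$, and $\nabla f+(\nabla\varphi,-1)=(a\nabla F,0)$.

In both problems, therefore, $\nu\le a\dist(-\nabla F,N_\QQ)$. So $\nu=0$ on the first and third stages of the ascent, and $\nu\le\eps/8$ on the second. On the slope,
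\begin{equation}\label{eq:nu}
a(d-t)\le\nu(y(t))\le2a(d-t)\qquad(0<t\le d).
\end{equation}
In the flat problem the upper bound is an equality. In the curved problem, use the coordinates $(t,z)$ in the plane $\Pi=\{(y(t),z):t,z\in\RR\}$. The normal cone is the ray spanned by $(t+2a(d-t),-1)$, a vector of norm at most $2$, while $-\nabla f=(t,-1)$. This gives the lower bound.

\medskip\noindent\underline{Part (iv): the fall}. By \eqref{eq:steer} and \eqref{eq:nu}, any positive tolerance allows a step from $y(d)$ to some $y(t_0)$ with $3d/4<t_0<d$. From there we use exact steps, $e_k=0$.

An exact step from the slope lands at a point $y(t')$ with $t'\ge0$. This is clear in the flat problem. In the curved problem, $\nabla f$ and the gradients of the active constraints are parallel to $\Pi$ at every point of $\DD\cap\Pi$. So the optimality conditions for projecting a point of $\Pi$ onto $\DD\cap\Pi$ imply those for projecting it onto $\DD$, and the step stays in $\Pi$. The last coordinate of the point being projected is $\varphi(y(t))-1<-1/2<\min_\QQ\varphi$, so its projection lies on the graph.

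The step from $y(t)$ has length $\|G\|\le\nu\le(d-t)/4$, and it does not increase $f$. Since $F$ is increasing along the slope, $t$ stays in $[0,t_0]$ and decreases by at most $d/4$ per step. It reaches $0$ after finitely many steps. Otherwise \eqref{eq:nu} would give $\nu(\lambda_k)\ge a(d-t_0)$ forever, whereas Lemma~\ref{lem:step} gives $\nu(\lambda_{k+1})\le2\|G_k\|\to0$ for exact steps.

On the way, some exact step lands at $t\in[d/2,3d/4]$. For that step,
\begin{equation}\label{eq:big}
\|G_k\|\ge\nu(\lambda_{k+1})/2\ge ad/8 .
\end{equation}

\medskip\noindent\underline{Part (v): constant tolerance}. With $\eps_k\equiv\eps$, rule \eqref{eq:steer} lets us follow the ascent in finitely many steps. Alternating ascent and fall gives a periodic run. In each period $f$ takes the values $0$ and $ad^2=a\omega/9$, and \eqref{eq:big} holds at least once.

For general convex domains with $s\ge4$, or with $s=3$ and $r\ge3$, we use the curved problem. In all other cases we use the flat one. With this choice $\omega\ge c\,\Omega(\eps)$, which proves statement (i).

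\medskip\noindent\underline{Part (vi): tolerances that are not square summable}. If $\Omega\equiv1$, the chosen problem is built from the staircase of infinite depth. It has $d=1/3$ and does not depend on $\eps$. If $\inf_k\eps_k>0$, part (v) applies. So let $\eps_k\downarrow0$ with $\sum_k\eps_k^2=\infty$.

By \eqref{eq:big}, it suffices to show that the loop can be completed in finite time, whenever it is started. The fall is always possible. The first and third stages of the ascent have finite length and $\nu=0$, so they can be completed by \eqref{eq:steer}, because $\sum_k\eps_k=\infty$. It remains to get from $(0,o)$ to $(1,o)$.

Put $\tau_m=(J\ell)^{-m}$, with $\ell$ as in the proof of Lemma~\ref{lem:stair}. We have $\nu\le C\tau_m$ on $\Gamma^m$. By \eqref{eq:steer}, there is a constant $C_3$ such that, whenever $\eps_k\ge C_3\tau_m$, one step can advance along $\Gamma^m$ by any length up to $\tau_m$, including zero. Let \emph{epoch} $m$ consist of the $N_m$ consecutive iterations with $C_3\tau_m\le\eps_k<C_3\tau_{m-1}$. Then
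\[
\sum_mN_m\tau_m^2=\infty,\qquad\sum_m\tau_m<\infty .
\]

Consider a subarc of $\Gamma^m$ that meets $i$ cells of level $m$. At most two connectors of level $j$ lie between consecutive cells of level $j+1$, and each such cell contains $J^{m-j-1}$ cells of level $m$. So the subarc meets at most $2(iJ^{j+1-m}+1)$ connectors of level $j$, each of length at most $C\ell^j$. Since $J\ell>1$, its length is at most
\[
i\ell^m+C\sum_{j<m}(iJ^{j-m}+1)\ell^j\le C_4(i\ell^m+1).
\]

Wait at $(0,o)$ until an epoch begins. In epoch $m$, consider the subarc of $\Gamma^m$ of length $N_m\tau_m$ ahead of the current point. If it reaches $(1,o)$, go there. Otherwise advance to the last point of the subarc that is the entry of a cell of level at most $m$, and wait for the next epoch. Such a point exists because the current point is one. It is stationary and lies on every $\Gamma^{m'}$ with $m'\ge m$, so the procedure can continue.

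In the second case the subarc meets $i\ge(N_m\tau_m/C_4-1)\ell^{-m}$ cells of level $m$. The value of $u$ therefore rises during the epoch by at least
\[
(i-1)J^{-m}\ge N_m\tau_m^2/C_4-2\tau_m .
\]
These lower bounds sum to $+\infty$, while $u$ is bounded. So $(1,o)$ is reached after finitely many epochs, which proves statement (ii). \qed

\end{document}
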